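# Linear First Stages Make Asset Characteristics Elliptical up to Order 2p − 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double Selection Lasso Factor Model assumes that each of $p$ asset characteristics has a linear conditional mean given the others. We ask which distributions have this property. For $p\ge4$ and almost every covariance matrix, these $p$ conditions force all finite moments through order $2p-3$ to be those of an elliptical distribution. For no covariance matrix do they force order $2p-2$. For sparse first stages, we give a condition on the sparsity pattern alone under which the forced order is still proportional to $p$. One consequence is that three rank-normalized characteristics can have linear first stages at every nonsingular correlation matrix, while four can at almost none.

## 1 Introduction

This paper determines how much one assumes about the distribution of asset characteristics by giving each of them a linear first stage. We find the exact order through which their moments must be elliptical for a generic covariance matrix, and a lower bound on that order for sparse designs. We then draw the consequences for nonlinear loadings and rank-normalized data.

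**Factor Model.** Baybutt (2024) studies excess returns
$$r_{i,t+1}=z_{i,t}^\top\Gamma_\beta f_{t+1}+\epsilon_{i,t+1},\tag{1}$$
with characteristics $z_{i,t}\in\mathbb R^p$, latent factors $f_{t+1}$ and a row-sparse matrix $\Gamma_\beta$. His Double Selection Lasso Factor Model (DSLFM) estimates each coordinate of $\Gamma_\beta f_{t+1}$ by the method of Belloni, Chernozhukov and Hansen (2014). To do so, it adds the first stages
$$z_{i,t,j}=z_{i,t,-j}^\top\delta_{t,j}+\epsilon^z_{i,t,j},\qquad \mathbb E[\epsilon^z_{i,t,j}\mid z_{i,t,-j}]=0,\qquad j=1,\dots,p,\tag{2}$$
with every $\delta_{t,j}$ sparse.

A treatment-effect study imposes one such equation, which leaves the distribution of the controls free. In the DSLFM every characteristic takes a turn as the treatment, so one joint distribution must satisfy $p$ equations. Gaussian characteristics do, as do other elliptical ones and independent ones. We ask what else does.

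The answer matters because (2) is exactly what keeps irrelevant characteristics out of $\Gamma_\beta$ when the true loadings are nonlinear.

**Rigidity of the First Stages.** Theorem 1 shows that, for $p\ge4$ and almost every covariance matrix, (2) makes the moments elliptical through order $2p-3$ and no further. With the 63 characteristics of Baybutt's application, that order is 123. Nothing is assumed about conditional variances, densities or independence.

Sparse first stages form a null set, so they need a separate result. Theorem 2 bounds the order from below using only the graph of nonzero first-stage coefficients. For example, a tridiagonal precision matrix can leave room for skewness, but every precision matrix with five full diagonals forces ellipticity through order about $p/2$.

**Applications.** Once the order reaches four, all characteristics must have zero skewness and a common kurtosis of at least $3p/(p+2)$. This excludes dummy variables and ranks. Theorem 3 turns the exclusion into a lower bound on spurious loadings that holds for every copula and does not depend on $p$. There is also a benefit: when (2) does hold, a linear model generically recovers the right index for every polynomial link of degree up to $2p-4$.

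## 2 Literature Review

Model (1) is the instrumented PCA model of Kelly, Pruitt and Su (2019), who replace characteristics by their cross-sectional ranks. Baybutt (2024) also maps characteristics to $[0,1]$ in his empirical work. When the outcome equation is exactly linear, debiasing only needs the first stage to be a linear projection (van de Geer et al. 2014). Our results concern the stronger condition (2), and do not imply that the estimator fails in a correctly specified linear model.

A linear first stage is known to protect one coefficient from nonlinear effects of the controls. See Angrist and Krueger (1999), Goldsmith-Pinkham, Hull and Kolesár (2024) and Kunievsky (2025). The last of these gives saturated designs and elliptical distributions as sufficient conditions. We show how close ellipticity is to being necessary when all coefficients are to be protected.

Hardin (1982) and Eaton (1986) characterize elliptical distributions by linearity of regression in *every* direction. Hall and Li (1993) and Steinberger and Leeb (2018) obtain approximate linearity in most directions. Condition (2) involves only $p$ regressions.

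The closest work in probability is on harnesses, which are families of variables with linear regressions on one another (Hammersley 1967; Williams 1973; Kingman 1985). Bryc and Plucińska (1985) and Bryc (1995, 2001) identify distributions of infinite sequences when the conditional variances are also specified. We borrow from this literature the device of computing a mixed moment by conditioning in two ways. Our results use conditional means only and hold at each finite $p$. We know of no earlier determination of the order of the moments that such conditions force.

The polynomials in our proofs are quasi-invariants of multiplicity one in the sense of Chalykh and Veselov (1990). They have been studied mainly for reflection arrangements, their deformations and planar arrangements (Feigin and Johnston 2014). In that language, Theorem 1 finds the lowest degree of a nonradial quasi-invariant of $p$ generic hyperplanes in $\mathbb R^p$.

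Finally, spherical distributions with uniform margins exist only in dimensions up to three (Perlman and Wellner 2011). Theorem 3 shows that the same threshold holds for almost every correlation matrix when ellipticity is weakened to (2).

## 3 Rigidity of Linear First Stages

### 3.1 Setup

**Setting and Observable Random Variables.** Fix a date and let $z\in\mathbb R^p$ be the characteristics of a randomly drawn asset. We center $z$ and assume that its covariance matrix $\Sigma$ is positive definite. Write $\Omega=\Sigma^{-1}$. The residual from the linear projection of $z_j$ on $z_{-j}$ is $(\Omega z)_j/\Omega_{jj}$.

**Parameters.** The first-stage coefficients are $\delta_{j,l}=-\Omega_{jl}/\Omega_{jj}$. The *first-stage graph* $G$ has vertices $1,\dots,p$ and joins $j\ne l$ when $\Omega_{jl}\ne0$. Sparse first stages mean that $G$ has small degrees.

Let $R=(z^\top\Omega z)^{1/2}$, and let $U$ be independent of $z$ and uniform on the unit sphere. The elliptical counterpart of $z$ is
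$$z^\circ=R\,\Sigma^{1/2}U .$$
We call $z$ *elliptical at order $d$* if $z$ and $z^\circ$ have the same mixed moments of total degree $d$.

**Goal.** We want to know the orders at which (2) forces $z$ to be elliptical, as a function of $\Sigma$.

### 3.2 Regularity Conditions

**Assumption 1 (Linear First Stages).** *For every $j$, $\mathbb E[z_j\mid z_{-j}]$ is affine in $z_{-j}$. Equivalently, $\mathbb E[(\Omega z)_j\mid z_{-j}]=0$.*

This is (2) with an intercept allowed. Define the *rigidity order* $d^*(\Sigma)$ as the largest $m$ with the following property: for each $d\le m$, every $z$ that has covariance $\Sigma$, satisfies Assumption 1 and has $\mathbb E\|z\|^d<\infty$ is elliptical at order $d$. Always $d^*(\Sigma)\ge2$.

The next condition is used only for sparse designs. An *obstruction* is a set of vertices that induces one of three subgraphs of $G$:

- a claw, which is a vertex joined to three mutually nonadjacent vertices;
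- a diamond, which is a complete graph on four vertices with one edge removed;
- a chordless cycle of length at least four.

**Assumption 2 (First-Stage Graph).** *$G$ is connected and contains two disjoint obstructions $S$ and $S'$.*

This assumption places no restriction on the signs or sizes of the nonzero coefficients.

### 3.3 Theory Results

Appendix A contains all proofs.

**Theorem 1 (Exact Rigidity Order).**

*(i) Let $p\ge3$. For every $\Sigma$ there is a $z$ with a smooth positive density that satisfies Assumption 1, has the moments of $N(0,\Sigma)$ through order $2p-3$, and is not elliptical at order $2p-2$. Hence $d^*(\Sigma)\le 2p-3$.*

*(ii) Let $p\ge4$. For every $\Sigma$ outside the zero set of a nonzero polynomial,*
$$d^*(\Sigma)=2p-3 .$$

Thus linear first stages never characterize elliptical distributions, but generically each added characteristic forces two more orders. The proof conditions on one characteristic, which leaves a problem of the same kind in dimension $p-1$, and then compares different choices of that characteristic. The restriction $p\ge4$ is necessary, since $d^*(\Sigma)=2$ for every $\Sigma$ when $p=3$.

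**Theorem 2 (Rigidity of Sparse First Stages).** *Under Assumption 2, suppose that $G$ has a spanning tree with $\ell$ leaves outside $S\cup S'$. Then*
$$d^*(\Sigma)\ge\max\{3,\ \ell+2\}.$$
*In particular, if every first stage has at least three nonzero coefficients, then $d^*(\Sigma)\ge p/4+4-|S\cup S'|$.*

When the obstructions are claws or diamonds, the last bound and Theorem 1(i) give
$$p/4-4\le d^*(\Sigma)\le 2p-3 .$$
For these graphs, sparsity changes the order by at most a constant factor. We do not determine the exact order for each graph.

### 3.4 Examples

**Banded Precision Matrices.** Suppose that $p\ge8$ and that $\Omega_{jl}\neq0$ exactly when $|j-l|\le2$. The sets $\{1,\dots,4\}$ and $\{5,\dots,8\}$ are diamonds. A path through the odd vertices, with the even vertices attached as leaves, is a spanning tree. Theorem 2 gives $d^*(\Sigma)\ge\lfloor p/2\rfloor-2$.

**Exceptional Designs.** Three classical constructions satisfy Assumption 1 after centering and can be skewed. Their covariance matrices therefore have $d^*=2$.

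1. A Poisson process observed at times $\rho^{-2j}$, with $0<\rho<1$, has correlations $\rho^{|j-l|}$. Its graph is a path.
2. Draws from the urn of Blackwell and MacQueen (1973) are equicorrelated and can have any common margin with finite variance.
3. Let $z_1$ be gamma distributed and, given $z_1$, let $z_2,\dots,z_p$ be independent Poisson variables with mean $z_1$. The graph is a star, which has many claws but no two disjoint ones.

So Theorem 1(ii) needs an exceptional set, and Theorem 2 needs disjointness. The first two covariance matrices are common in simulation studies, and they are unrepresentative for this question.

## 4 Applications

Let the true loading on a factor be a possibly nonlinear function $\beta(z)$. The corresponding column of the loading matrix in a linear model is the projection coefficient
$$\Gamma(\beta)=\Omega\,\mathbb E[z\,\beta(z)].$$
Its $j$th entry is $\mathbb E[(\Omega z)_j\beta(z)]$. Assumption 1 is therefore equivalent to requiring $\Gamma(\beta)_j=0$ whenever $\beta$ is square integrable and does not depend on $z_j$.

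**Nonlinear Loadings.** The rigidity order measures how far this protection extends from coordinates to arbitrary indices.

**Proposition 1 (Index Recovery).** *Under Assumption 1, let $m\le d^*(\Sigma)$ and $\mathbb E\|z\|^m<\infty$. If $\beta(z)=h(W^\top z)$ for a matrix $W$ and a polynomial $h$ of degree less than $m$, then $\Gamma(\beta)$ lies in the column space of $W$. For $p\ge3$ and $m=d^*(\Sigma)+1$, this conclusion fails for some such $z$ and some $\beta(z)=(w^\top z)^{m-1}$.*

Li and Duan (1989) obtain index recovery for general links by assuming a linear regression on the unknown index. Here the condition involves only observed coordinates, and generically it covers polynomial links through degree $2p-4$.

**Marginal Distributions.** The same rigidity has implications that can be compared with a table of descriptive statistics.

**Proposition 2 (Restrictions on Margins).** *Under Assumption 1, let $p\geq2$, $m\le d^*(\Sigma)$ and $\mathbb E\|z\|^m<\infty$. Standardize each characteristic.*

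*(i) If $m\ge3$, every characteristic has zero skewness.*

*(ii) If $m\ge4$, all characteristics have the same kurtosis, which is at least $3p/(p+2)$.*

*(iii) If $m\ge2n$, every characteristic takes more than $n$ values and satisfies*
$$\operatorname{ess\,sup} z_j^2\ \ge\ \frac{p(2n-1)}{p+2n-2}.$$

For 63 bounded characteristics with generic covariance, each must have kurtosis above 2.9 and reach more than 6.4 standard deviations from its mean. A uniform variable has kurtosis 1.8 and stays within 1.74 standard deviations.

**Rank-Normalized Characteristics.** The population rank of a continuous characteristic is uniform. By Proposition 2(ii), uniform margins contradict Assumption 1 whenever $p\ge4$ and $d^*(\Sigma)\ge4$. This covers almost every $\Sigma$, and every design of Theorem 2 with $\ell\ge2$. The last result shows that no choice of copula makes the violation arbitrarily small.

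**Theorem 3 (Spurious Loadings).**

*(i) If $p\le3$, every nonsingular correlation matrix is that of a vector with uniform margins that satisfies Assumption 1.*

*(ii) For almost every $4\times4$ correlation matrix $P$ there is a constant $c(P)>0$ with the following property. Let $p\ge4$ and $\mathbb E\|z\|^4<\infty$. Suppose that $z_1,\dots,z_4$ are standardized, with correlation matrix $P$, skewnesses $\varsigma_j$ and kurtoses $\kappa_j$. Put*
$$\Delta=\max_{j\le4}|\varsigma_j|+\max_{j,l\le4}|\kappa_j-\kappa_l|+\Big(2-\min_{j\le4}\kappa_j\Big)_+ .$$
*Then there are a three-element set $A\subset\{1,2,3,4\}$ and a monomial $\beta(z_A)$ of degree two or three such that*
$$\operatorname{sd}\Big(\sum_{l\notin A}\Gamma(\beta)_l\,z_l\Big)\ \ge\ c(P)\,\Delta .$$

Part (i) is classical and is included to show that four is the threshold. Part (ii) does not impose Assumption 1, and for ranks it applies with $\Delta=1/5$. The bound concerns population coefficients, so more data do not remove it. The constant depends on $P$, and we make no claim about its size in a particular data set.

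## Appendix A: Technical Details and Proofs

### A.1 Notation

A *form* is a homogeneous real polynomial. For $\xi\in\mathbb R^p$, put
$$Q=\xi^\top\Sigma\xi,\qquad u_a=(\Sigma\xi)_a,\qquad \partial_a=\partial/\partial\xi_a,\qquad D_j=\sum_l\Omega_{jl}\partial_l .$$
Then $\partial_aQ=2u_a$, $D_jQ=2\xi_j$ and $D_j\xi_l=\Omega_{jl}$. Also $D_ju_a=0$ for $j\ne a$.

Let $\mathcal A_d=\mathcal A_d(\Omega)$ be the space of forms $\phi$ of degree $d$ such that
$$D_j\phi=0\quad\text{on }\{\xi_j=0\},\qquad j=1,\dots,p .$$
Let $\mathcal E_d$ be the span of $Q^{d/2}$ for even $d$, and $\{0\}$ for odd $d$. Then $\mathcal E_d\subseteq\mathcal A_d$. Call $\Omega$ *$m$-rigid* if $\mathcal A_d=\mathcal E_d$ for all $d\le m$.

Rescaling the coordinates changes neither rigidity nor $G$. In Sections A.3 to A.5 we therefore take $\Sigma=(\rho_{ab})$ to be a correlation matrix within each lemma. We write $\Omega_{-a}$ for $\Omega$ without row and column $a$. Its graph is $G-a$.

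The space $\mathcal A_d$ is the kernel of a matrix whose entries are linear in $\Omega$, and it always contains $\mathcal E_d$. Hence $\mathcal A_d\ne\mathcal E_d$ exactly when certain minors vanish. If equality holds at one $\Omega$, it holds outside the zero set of a nonzero polynomial. We then say that it holds *generically*.

### A.2 From Distributions to Polynomials

Write $\phi_d(\xi)=\mathbb E(\xi^\top z)^d$. The corresponding form for $z^\circ$ is the average of $\phi_d$ over the orthogonal group of $Q$. So $z$ is elliptical at order $d$ if and only if $\phi_d\in\mathcal E_d$.

**Lemma A1.** *(i) Under Assumption 1, if $\mathbb E\|z\|^d<\infty$, then $\phi_d\in\mathcal A_d$.*

*(ii) Let $d\ge3$ and $\phi\in\mathcal A_d\setminus\mathcal E_d$. Some $z$ with a smooth positive density and finite moments of all orders satisfies Assumption 1, has the moments of $N(0,\Sigma)$ below order $d$, and is not elliptical at order $d$.*

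*Proof.* (i) We have $D_j\phi_d=d\,\mathbb E[(\Omega z)_j(\xi^\top z)^{d-1}]$. When $\xi_j=0$, the second factor is a function of $z_{-j}$, so the expectation vanishes.

(ii) Let $g_\Sigma$ be the $N(0,\Sigma)$ density, and put
$$g=g_\Sigma+\eta\,\phi(-\nabla)g_{\Sigma/2}.$$
The ratio of $\phi(-\nabla)g_{\Sigma/2}$ to $g_\Sigma$ is a polynomial times $e^{-z^\top\Omega z/2}$, so it is bounded. Thus $g>0$ for small $\eta>0$. Its Fourier transform is
$$\hat g=e^{-Q/2}+\eta\, i^d\phi\, e^{-Q/4}.$$
It follows that $g$ is a density with Gaussian moments below order $d$, and that its $\phi_d$ differs from the Gaussian one by $d!\,\eta\phi$.

Moreover, $D_j\hat g=0$ on $\{\xi_j=0\}$. This says that $\mathbb E[(\Omega z)_j\exp(i\xi_{-j}^\top z_{-j})]=0$ for all $\xi_{-j}$. Uniqueness of Fourier transforms gives Assumption 1. ∎

In particular, $m$-rigidity implies $d^*(\Sigma)\ge m$.

**Lemma A2.** *For $p\ge3$, the form*
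$$\phi^*=(\xi_1\cdots\xi_p)^2\Big(\sum_j\frac{\Omega_{jj}}{\xi_j^2}-2\sum_{j<l}\frac{\Omega_{jl}}{\xi_j\xi_l}\Big)$$
*belongs to $\mathcal A_{2p-2}\setminus\mathcal E_{2p-2}$.*

*Proof.* Fix $j$ and put $\Pi=\prod_{l\ne j}\xi_l^2$. Then
$$\phi^*=\Omega_{jj}\Pi-\xi_jD_j\Pi+\xi_j^2\cdot(\text{a polynomial}).$$
On $\{\xi_j=0\}$ this gives $D_j\phi^*=\Omega_{jj}D_j\Pi-\Omega_{jj}D_j\Pi=0$. The form $\phi^*$ is nonzero and vanishes on the coordinate axes, so it is not a multiple of $Q^{p-1}$. ∎

*Proof of Theorem 1(i).* Combine Lemmas A1(ii) and A2. ∎

When $p=3$, a cubic has ten coefficients and membership in $\mathcal A_3$ imposes nine linear conditions. So $\mathcal A_3\ne\{0\}$ and $d^*(\Sigma)=2$, as stated after Theorem 1.

### A.3 Degrees up to Three

**Lemma A3.** *Let $G$ be connected.*

*(i) $\Omega$ is 2-rigid.*

*(ii) If $\phi\in\mathcal A_d$, with $d\ge1$, has identically zero derivative in some nonzero direction, then $\phi=0$.*

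*Proof.* (i) In degree one, each $D_j\phi$ is a constant that vanishes on a hyperplane, so $\phi=0$. In degree two, $D_j\phi=\lambda_j\xi_j$ for constants $\lambda_j$. The identity $D_lD_j\phi=D_jD_l\phi$ gives $\Omega_{jl}(\lambda_j-\lambda_l)=0$. By connectedness all $\lambda_j$ agree, so $\phi=\lambda_1Q/2$.

(ii) Let $V$ be the subspace of directions in which $\phi$ is constant. Suppose that $v\in V$ and $v_j\ne0$. Then $D_j\phi$ is constant along $v$ and vanishes on $\{\xi_j=0\}$, so it vanishes everywhere. Thus column $j$ of $\Omega$ lies in $V$. That column has a nonzero entry at every neighbor of $j$. By connectedness all columns of $\Omega$ lie in $V$, so $\phi=0$. ∎

**Lemma A4.** *Suppose either that Assumption 2 holds, or that $p\ge4$, $G$ is complete and $\Omega_{13}\Omega_{24}\ne\Omega_{14}\Omega_{23}$. Then $\mathcal A_3=\{0\}$.*

*Proof.* For $\phi\in\mathcal A_3$, write $D_a\phi=\xi_a\psi_a$ with $\psi_a=\sum_l\Lambda_{al}\xi_l$. For $a\ne b$, put $\tau_{ab}=\Lambda_{aa}-\Lambda_{ba}$. Since $D_a$ and $D_b$ commute,
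$$\Omega_{ab}(\psi_a-\psi_b)=\xi_bD_a\psi_b-\xi_aD_b\psi_a ,$$
where the derivatives on the right are constants. Comparing coefficients gives
$$D_b\psi_a=-\Omega_{ab}\tau_{ab}\quad(a\neq b),\qquad\psi_a-\psi_b=\tau_{ab}\xi_a-\tau_{ba}\xi_b\quad(a,b\text{ adjacent}).\tag{3}$$

Let $a,b,c$ be distinct. If $b$ and $c$ are adjacent, then $\psi_b-\psi_c$ does not involve $\xi_a$, so
$$\tau_{ab}=\tau_{ac}.\tag{4}$$
If $a$ and $b$ are adjacent, applying $D_c$ to the second identity in (3) gives
$$\Omega_{ac}(\tau_{ab}+\tau_{ac})=\Omega_{bc}(\tau_{ba}+\tau_{bc}).\tag{5}$$
In particular, $\tau_{ab}=-\tau_{ac}$ when $b$ and $c$ are nonadjacent neighbors of $a$.

Hence $|\tau_{ab}|$ is the same for all neighbors $b$ of $a$. By (4) and connectedness, it is the same for all $b\ne a$. Call $a$ *flat* if this common value is zero. We claim that there are two flat vertices.

At the center of a claw, three of the numbers $\tau_{ab}$ are pairwise opposite, so the center is flat. A diamond or a chordless cycle has a vertex $a$ with nonadjacent neighbors $b,c$ that are joined by a path avoiding $a$. Then $\tau_{ab}$ and $\tau_{ac}$ are both equal and opposite, so $a$ is flat. This proves the claim under Assumption 2.

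If $G$ is complete, (4) shows that $\tau_{ab}=\tau_a$ does not depend on $b$. Then (5) gives $\Omega_{1c}\tau_1=\Omega_{2c}\tau_2$ for $c=3,4$, so $\tau_1=\tau_2=0$.

For flat $a$, (3) gives $D_b\psi_a=0$ for all $b\ne a$, which means $\psi_a=\Lambda_{aa}u_a$. If $b\ne a$ is also flat, then
$$\Lambda_{bb}=\Lambda_{ab}=\rho_{ab}\Lambda_{aa},\qquad\text{and likewise}\qquad\Lambda_{aa}=\rho_{ab}\Lambda_{bb}.$$
Since $|\rho_{ab}|<1$, we get $\Lambda_{aa}=0$. Thus $D_a\phi=0$, and Lemma A3(ii) gives $\phi=0$. ∎

### A.4 The Generic Rigidity Order

The first lemma is the algebraic form of conditioning on $z_a$.

**Lemma A5.** *Let $\phi\in\mathcal A_d(\Omega)$, and write $\phi=\sum_iu_a^i\chi_i(\xi_{-a})$. Then $\chi_i\in\mathcal A_{d-i}(\Omega_{-a})$. If $\Omega_{-a}$ is $(d-m)$-rigid, then*
$$\partial_a^m\phi=F(u_a,Q),$$
*where $F(u,q)$ is a linear combination of monomials $u^iq^n$ with $i+2n=d-m$.*

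*Proof.* The variables $(u_a,\xi_{-a})$ are linear coordinates. For $j\ne a$ we have $D_j\phi=\sum_iu_a^iD_j\chi_i$, and $D_j$ acts on $\chi_i$ as the operator associated with $\Omega_{-a}$. The vanishing on $\{\xi_j=0\}$ holds for each power of $u_a$ separately, which proves the first claim.

By the Schur complement formula, the quadratic form of $(\Omega_{-a})^{-1}$ is $Q-u_a^2$. Rigidity makes each $\chi_i$ with $i\ge m$ a multiple of a power of this form. In these coordinates $\partial_a$ differentiates in $u_a$ with $\xi_{-a}$ fixed, so $\partial_a^m$ removes the terms with $i<m$. ∎

For $p\ge3$ and $a\ne b$, the image of $\xi\mapsto(u_a,u_b,Q)$ has nonempty interior. We may therefore treat these three quantities as independent variables in polynomial identities.

**Lemma A6.** *Let $p\ge3$, $d\ge4$ and $a\ne b$. Suppose that $\Omega_{-a}$ and $\Omega_{-b}$ are $(d-1)$-rigid. For each $\phi\in\mathcal A_d$ there are $\phi^\circ\in\mathcal E_d$ and $\lambda\in\mathbb R$ with*
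$$\partial_a(\phi-\phi^\circ)=\lambda u_a^{d-1},\qquad\lambda\rho_{ab}=0 .$$

*Proof.* By Lemma A5, $\partial_a\phi=F(u_a,Q)$ and $\partial_b\phi=H(u_b,Q)$. Equality of mixed derivatives gives
$$\rho_{ab}F_u(u_a,Q)+2u_bF_q(u_a,Q)=\rho_{ab}H_u(u_b,Q)+2u_aH_q(u_b,Q).\tag{6}$$
The right side is affine in $u_a$, so $F_q$ and $\rho_{ab}F_u$ are affine in $u$. The first fact gives
$$F=\lambda u^{d-1}+\mu\,uq^{(d-2)/2}\quad(d\text{ even}),\qquad F=\lambda u^{d-1}+\mu\, q^{(d-1)/2}\quad(d\text{ odd}).$$
The second gives $\lambda\rho_{ab}=0$, because $d-2\ge2$. The same argument applies to $H$, with coefficients $\lambda',\mu'$.

For even $d$, take $\phi^\circ=(\mu/d)Q^{d/2}$. For odd $d$, (6) reduces to $\mu u_b=\mu'u_a$. Hence $\mu=0$, and we take $\phi^\circ=0$. ∎

**Lemma A7.** *Let $p\ge3$, and let $d$ be odd with $d\ge7$ and $d>p$. Suppose that, for each $a$, $\Omega_{-a}$ is $(d-2)$-rigid and the numbers $\rho_{ab}^2$, $b\ne a$, are not all equal. Then $\mathcal A_d=\{0\}$.*

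*Proof.* Let $\phi\in\mathcal A_d$, and write $d-2=2n+1$ with $n\ge2$. By Lemma A5, $\partial_a^2\phi=F^a(u_a,Q)$, where $F^a$ is odd in $u$. For $b\ne a$,
$$\partial_b^2\partial_a^2\phi=\big(\rho_{ab}^2F^a_{uu}+2F^a_q\big)+4\rho_{ab}u_bF^a_{uq}+4u_b^2F^a_{qq}.\tag{7}$$
Exchanging $a$ and $b$ shows that (7) has degree at most two in $u_a$. So does the expression in parentheses. Using two different values of $\rho_{ab}^2$, we find that $F^a_{uu}$ and $F^a_q$ each have degree at most two in $u$.

The bound on $F^a_q$ leaves only the monomials $uq^n$ and $u^{2n+1}$. The bound on $F^a_{uu}$ removes the second. Thus $F^a=c_auq^n$ for every $a$.

The version of (7) with $a$ and $b$ exchanged is now affine in $u_b$. In (7) itself, the coefficient of $u_b^2$ is $4n(n-1)c_au_aQ^{n-2}$. Hence $c_a=0$ for every $a$. So $\phi$ has degree at most one in each variable, and $d>p$ forces $\phi=0$. ∎

It remains to start the induction.

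**Lemma A8.** *For $p=4$, $\Omega$ is generically 5-rigid.*

*Proof.* Lemmas A3 and A4 cover $d\le3$. For each of $d=4$ and $d=5$, it suffices to find one $\Sigma$ with $\mathcal A_d=\mathcal E_d$. We consider only $\Sigma$ for which $G$ is complete.

Represent $\phi\in\mathcal A_d$ as $\phi(\xi)=\mathsf M[(\xi^\top z)^d]$, where $\mathsf M$ is a linear functional on forms of degree $d$ in indeterminates $z$. Powers of linear forms span all forms. Hence $\mathsf M[(\Omega z)_lh(z_{-l})]=0$ for every $l$ and every form $h$ of degree $d-1$.

For $j\notin A$, the residual $z_j-\Sigma_{jA}\Sigma_{AA}^{-1}z_A$ equals $w^\top z$ with $(\Sigma w)_A=0$. It is therefore a combination of the $(\Omega z)_l$ with $l\notin A$. This gives the elimination rule
$$\mathsf M[z_jh(z_A)]=\Sigma_{jA}\Sigma_{AA}^{-1}\,\mathsf M[z_Ah(z_A)].\tag{8}$$
Each use of (8) lowers the number of distinct variables in a monomial. So $\mathsf M$ is determined by its values on monomials in which no exponent equals one.

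By Lemmas A3(i) and A5, $\partial_a^{d-2}\phi$ is a combination of $Q$ and $u_a^2$. Thus there are numbers $v_a,\alpha_a$ such that
$$\mathsf M[z_a^{d-2}z_bz_c]=v_a\rho_{bc}+\alpha_a\rho_{ab}\rho_{ac}\qquad\text{for all }b,c.\tag{9}$$
For $d=4,5$, the monomials with no exponent equal to one are $z_a^d$ and $z_a^{d-2}z_b^2$. So $v=\alpha=0$ implies $\phi=0$.

*Degree four.* Computing $\mathsf M[z_a^2z_b^2]$ in two ways gives six equations
$$v_a-v_b+\rho_{ab}^2(\alpha_a-\alpha_b)=0 .$$
Formally set $\rho_{ab}^2=0$ for the pairs $12,23,34$ and $\rho_{ab}^2=1$ for the pairs $13,14,24$. The first three equations then make $v$ constant, and the last three make $\alpha$ constant. So the system has rank six for generic correlations, and its only solutions are constant $v$ and constant $\alpha$.

The form $Q^2$ has $(v,\alpha)=(1/3,2/3)$. After subtracting a multiple of it, we may assume $v=0$. Put $\pi_b=\prod_{c\ne b}\rho_{bc}$. Eliminating $z_a$ by (8) and then using (9) gives
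$$\mathsf M[z_1z_2z_3z_4]=\alpha\,T_a(\rho),\qquad T_a(\rho)=\sum_{b\ne a}\pi_b+O(\|\Sigma-I\|^4),$$
where $T_a$ is a rational function of the correlations. The difference $T_1-T_2$ has the nonzero cubic term $\pi_2-\pi_1$. Generically $T_1\ne T_2$, so $\alpha=0$ and $\phi=0$.

*Degree five.* Take $\rho_{ab}=\varepsilon n_{ab}$ for $a\neq b$, where
$$n_{12}=n_{34}=1,\qquad n_{13}=n_{24}=2,\qquad n_{14}=n_{23}=3 .$$
For small $\varepsilon>0$, $\Sigma$ is positive definite and $G$ is complete. Suppose that $\mathcal A_5\ne\{0\}$ along a sequence $\varepsilon\to0$. Scale a nonzero element so that $(v,\varepsilon^2\alpha)$ has unit length. Along a subsequence, this vector converges to a unit vector $(v^*,\alpha^*)$.

Fix $a$ and put $\tilde z_b=z_b-\rho_{ab}z_a$ for $b\neq a$. By (9),
$$X_{ab}:=\mathsf M[z_a^2\tilde z_b^3]=v_b+\alpha_b\rho_{ab}^2-3\rho_{ab}(v_a+\alpha_a\rho_{ab}^2)+2\rho_{ab}^3(v_a+\alpha_a).$$
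Therefore $X_{ab}\to v_b^*+\alpha_b^*n_{ab}^2$.

Since $\xi^\top z=u_az_a+\xi_{-a}^\top\tilde z$, Lemma A5 shows that the functional $h\mapsto\mathsf M[z_a^2h(\tilde z)]$ represents an element of $\mathcal A_3(\Omega_{-a})$. It obeys (8) with covariance matrix $(\Omega_{-a})^{-1}=\Sigma_{-a,-a}+O(\varepsilon^2)$.

Let $b,c,l$ be the indices other than $a$. One use of (8) gives $\mathsf M[z_a^2\tilde z_c^2\tilde z_l]=\varepsilon n_{cl}X_{ac}+O(\varepsilon^2)$. Eliminating $\tilde z_b$ then gives
$$\mathsf M[z_a^2\tilde z_b\tilde z_c\tilde z_l]=\varepsilon^2n_{cl}\big(n_{bc}X_{ac}+n_{bl}X_{al}\big)+O(\varepsilon^3)=6\varepsilon^2\Big(\frac{X_{ac}}{n_{ac}}+\frac{X_{al}}{n_{al}}\Big)+O(\varepsilon^3).$$
The second equality uses $n_{bc}n_{bl}n_{cl}=6$, $n_{bl}=n_{ac}$ and $n_{bc}=n_{al}$.

The left side is symmetric in $b,c,l$. So $X_{ab}/n_{ab}$ has a limit $y_a$ that does not depend on $b$, and
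$$v_b^*+\alpha_b^*n_{ab}^2=y_an_{ab}\qquad(a\ne b).\tag{10}$$
For fixed $b$, let $b(i)$ be the index with $n_{b,b(i)}=i$. Adding the three equations (10) with weights $5,-8,3$ gives
$$5y_{b(1)}-16y_{b(2)}+9y_{b(3)}=0 .$$
Choose $b$ so that $|y_{b(2)}|=\max_a|y_a|$. Since $16>5+9$, this maximum is zero. Then (10) gives $v^*=\alpha^*=0$, a contradiction. So $\mathcal A_5=\{0\}$ for all small $\varepsilon>0$. ∎

*Proof of Theorem 1(ii).* We show by induction on $p$ that $\Omega$ is generically $(2p-3)$-rigid. Lemma A8 is the case $p=4$. For $p\ge5$, the following conditions hold generically:

- all entries of $\Omega$ and $\Sigma$ are nonzero;
- $\Omega_{13}\Omega_{24}\ne\Omega_{14}\Omega_{23}$;
- for each $a$, the squared correlations $\rho_{ab}^2$, $b\ne a$, are not all equal;
- every $\Omega_{-a}$ is $(2p-5)$-rigid, by the induction hypothesis.

Lemmas A3 and A4 cover $d\le3$. For $4\le d\le2p-4$, Lemma A6 applies with $\rho_{ab}\ne0$. It gives $\lambda=0$, and Lemma A3(ii) gives $\phi=\phi^\circ$. Lemma A7 covers $d=2p-3$. Thus $d^*(\Sigma)\ge2p-3$, and part (i) gives equality. ∎

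### A.5 Sparse First Stages

Without genericity, $\rho_{ab}$ may vanish in Lemma A6. The next lemma handles this case.

**Lemma A9.** *Under Assumption 2, let $d\ge3$ and $\phi\in\mathcal A_d$. If $\partial_a\phi=\lambda u_a^{d-1}$, then $\lambda=0$.*

*Proof.* Suppose that $\lambda\ne0$.

*Step 1: $\Omega=BB^\top$ for a square matrix $B$ with at most two nonzero entries in each row.*

For any square $B$ with $BB^\top=\Omega$, set $\xi=Bx$. If $w^\top$ is row $j$ of $B$, then $\xi_j=w^\top x$ and $D_j=w^\top\nabla_x$. Choose $B$ to maximize $m$ in a representation
$$\phi=\sum_{i\le m}c_ix_i^d+\chi(x''),\qquad c_i\ne0,\qquad x''=(x_{m+1},\dots,x_p).$$
We have $m\ge1$. Indeed, the columns of $B$ can be any $Q$-orthonormal basis, so the first can be the $a$th unit vector. In that case $x_1=u_a$ and $\partial/\partial x_1=\partial_a$.

Split a row as $w=(w',w'')$ with $w'\in\mathbb R^m$. Suppose that $w'\ne0$, say $w_1\ne0$. Solve $w^\top x=0$ for $x_1$ and substitute into $w^\top\nabla_x\phi=0$. This gives the polynomial identity
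$$K\Big(\sum_{i\ge2}w_ix_i\Big)^{d-1}+d\sum_{i=2}^mc_iw_ix_i^{d-1}+w''^\top\nabla\chi=0,\qquad K\ne0 .$$
If $w_i\ne0$ for some $2\le i\le m$, then $w_l=0$ for every $l\notin\{1,i\}$. Otherwise the monomial $x_i^{d-2}x_l$ would occur in the first term only.

Consequently, $w''\ne0$ would imply $w''^\top\nabla\chi=-K(w''^\top x'')^{d-1}$. Rotating $x''$ to make $w''$ an axis would then split off another pure power, contradicting maximality. So every row with $w'\ne0$ has $w''=0$ and at most two nonzero entries.

Such rows exist because $B$ is invertible. They are orthogonal to all rows with $w'=0$. Since $G$ is connected, there are no rows with $w'=0$.

*Step 2: this factorization contradicts Assumption 2.*

For a set $J$ of rows, let $C(J)$ be the set of columns in which they have a nonzero entry. Invertibility gives $|C(J)|\ge|J|$. Rows that are adjacent in $G$ share a column, so $|C(J)|\le|J|+1$ when $J$ induces a connected subgraph.

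If equality holds in the last bound, the rows in $J$ are the edges of a tree on $C(J)$, and $J$ induces the line graph of that tree. The line graph of a tree has no induced claw, and all its blocks are complete. It is therefore not an obstruction. Hence $|C(S)|=|S|$ and $|C(S')|=|S'|$.

Let $J$ be the set of interior vertices of a shortest path from $S$ to $S'$. Starting from $S$, each row along this path adds at most one new column. Also, $C(S')$ meets $C(S\cup J)$. Therefore
$$|C(S\cup J\cup S')|\le|S|+|J|+|S'|-1,$$
which contradicts invertibility. ∎

*Proof of Theorem 2.* We show by induction on $\ell$ that $\Omega$ is $\max\{3,\ell+2\}$-rigid whenever a spanning tree has at least $\ell$ leaves outside $S\cup S'$. Lemmas A3 and A4 give 3-rigidity, which settles $\ell\le1$.

For $\ell\ge2$, choose two such leaves $a$ and $b$. Deleting either one preserves Assumption 2 and leaves a spanning tree with at least $\ell-1$ such leaves. So $\Omega_{-a}$ and $\Omega_{-b}$ are $(\ell+1)$-rigid.

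Let $4\le d\le\ell+2$ and $\phi\in\mathcal A_d$. Lemma A6 gives $\partial_a(\phi-\phi^\circ)=\lambda u_a^{d-1}$. Lemma A9 gives $\lambda=0$, and Lemma A3(ii) gives $\phi=\phi^\circ$.

The last claim follows from a theorem of Kleitman and West (1991): a connected simple graph on $p$ vertices with minimum degree at least three has a spanning tree with at least $p/4+2$ leaves. ∎

### A.6 Applications

*Proof of Proposition 1.* The vectors $z$ and $z^\circ$ have the same moments through order $m$, so $\mathbb E[z\beta(z)]=\mathbb E[z^\circ\beta(z^\circ)]$. By elliptical symmetry, $\mathbb E[z^\circ\mid W^\top z^\circ]$ lies in the column space of $\Sigma W$. This proves the first claim.

For $m=d^*(\Sigma)+1$, some $z$ satisfying Assumption 1 has $\phi_m\notin\mathcal E_m$. The loading $\beta=(w^\top z)^{m-1}$ has $\Gamma(\beta)=\Omega\nabla\phi_m(w)/m$. If this were a multiple of $w$ for every $w$, then $\phi_m$ would be constant on the connected ellipsoid $\{Q=1\}$. That would put $\phi_m$ in $\mathcal E_m$. ∎

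*Proof of Proposition 2.* Each standardized $z_j$ has the same first $m$ moments as the symmetric variable $RU_1$. This gives (i). For $2n\le m$,
$$\frac{\mathbb Ez_j^{2n}}{\mathbb Ez_j^{2n-2}}=\frac{\mathbb ER^{2n}}{\mathbb ER^{2n-2}}\cdot\frac{2n-1}{p+2n-2}\ \ge\ \frac{p(2n-1)}{p+2n-2},$$
because $\mathbb ER^{2n}\ge\mathbb ER^2\,\mathbb ER^{2n-2}$ and $\mathbb ER^2=p$. The case $n=2$ gives (ii). The left side is at most $\operatorname{ess\,sup}z_j^2$, which gives the bound in (iii).

If $z_j$ took at most $n$ values, some nonzero polynomial $h$ of degree at most $n$ would satisfy $\mathbb Eh(RU_1)^2=\mathbb Eh(z_j)^2=0$. This is impossible, since $RU_1$ has no atoms on the event $\{R>0\}$. ∎

*Proof of Theorem 3.* (i) For $p=3$, take $z=\sqrt3\,\Sigma^{1/2}U$. This vector is elliptical, so it satisfies Assumption 1. Its margins are uniform by Archimedes' theorem on projections of the sphere. For $p<3$, extend $\Sigma$ to a $3\times3$ correlation matrix and take a subvector.

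(ii) By Lemma A8, $P^{-1}$ is 4-rigid for almost every $P$. Fix such a $P$ and write $y=(z_1,\dots,z_4)^\top$. Let $e_j$ be the residual from the linear projection of $y_j$ on $y_{-j}$. For a form $\phi$ of degree $d\in\{3,4\}$ in four variables, with functional $\mathsf M$ as in Lemma A8, define
$$N(\phi)=\max_{j,h}\big|\mathsf M[e_j\,h(y_{-j})]\big|,$$
where $h$ ranges over monomials of degree $d-1$. This is a seminorm with kernel $\mathcal A_d=\mathcal E_d$.

The linear functionals
$$\mathsf M[y_j^3]\quad(d=3),\qquad\mathsf M[y_j^4]-\tfrac18\mathsf M[(y^\top P^{-1}y)^2]\quad(d=4)$$
vanish on $\mathcal E_d$. For the second, evaluate at Gaussian moments to get $3-24/8=0$. The spaces are finite dimensional, so each functional is bounded in absolute value by $C(P)N(\phi)$ for some constant $C(P)>0$.

Apply this to the moment forms $\phi_3,\phi_4$ of $y$, and put $N^*=\max\{N(\phi_3),N(\phi_4)\}$. Jensen's inequality gives $\mathbb E(y^\top P^{-1}y)^2\ge16$. So each $|\varsigma_j|$ is at most $C(P)N^*$, and each $\kappa_j$ is within $C(P)N^*$ of a common number that is at least 2. Hence $\Delta\le4C(P)N^*$.

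Let $j$ and $h$ attain $N^*$, and put $A=\{1,2,3,4\}\setminus\{j\}$ and $\beta=h(z_A)$. The residual $e_j$ is linear in $z$, is uncorrelated with $z_A$, and has variance at most one. Therefore
$$N^*=\big|\mathbb E[e_j\beta]\big|=\big|\mathbb E[e_j\,\Gamma(\beta)^\top z]\big|=\Big|\mathbb E\Big[e_j\sum_{l\notin A}\Gamma(\beta)_lz_l\Big]\Big|\le\operatorname{sd}\Big(\sum_{l\notin A}\Gamma(\beta)_lz_l\Big).$$
The result holds with $c(P)=1/(4C(P))$. ∎
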